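# Flatness-Based Planning for Elastic Cables under Mesh Refinement: Divergence, a Logarithmic Law, and Exact Plans on Graded Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies quadrotors that manipulate a homogeneous elastic cable, modeled by $n$ springs and lumped masses, and asks what becomes of flatness-based planning as $n$ grows. For one quadrotor with a point load hanging at the cable end, every fixed nonconstant rest-to-rest output needs a thrust that grows faster than exponentially in the inverse mesh size. For the same system, fix a displacement and a thrust bound above hover. The shortest rest-to-rest output that is feasible on all uniform meshes with up to $n$ segments then lasts a time of order exactly $\log n$.

The main result avoids both obstructions by adapting the output to a mesh whose segments shorten toward a robot. It covers any number of quadrotors and cables whose first end is anchored, loaded or held by a quadrotor. Consider a smooth, taut rest-to-rest maneuver of the continuous nonlinear cable, with nonzero thrusts, that outlasts a round trip of a transverse wave in each span. Every such maneuver is a limit of exact rest-to-rest motions of the lumped models with the same duration. Positions and inputs converge with all their derivatives at rate $n^{-2+\varepsilon}$. For one quadrotor with a hanging load, the condition on the duration is not needed.

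## I. Introduction and Related Work

Uncrewed Aerial Vehicles (UAVs) that carry hoses, tethers or floating barriers must plan for an object with infinitely many degrees of freedom. A common approach replaces the cable by a chain of point masses and uses the differential flatness of the chain. This presumes that a finer chain gives a better plan. The present work examines that presumption for the full nonlinear model in three dimensions. The related literature falls into four groups.

*1) Lumped cable models:* Chains of rigid links carried by quadrotors are flat [3]. Gabellieri and Franchi [2] proved flatness for an elastic chain between two quadrotors. Gabellieri, Teeuwen, Shen and Franchi [1] extended this to three classes of multi-UAV systems. They observe that finer models require more differentiations, and they leave the choice of the number and distribution of the segments to future work. These results concern a fixed chain.

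*2) Continuous cable models:* Flatness of towed cables and heavy chains is studied in [6], [7]. In the linear heavy chain, the input depends on delayed and advanced values of the output. Exact controllability results for quasilinear hyperbolic systems and nonlinear strings are in [8], [9]. The works [4], [5] control a continuous cable with a UAV through reduced models.

*3) Flatness of discretized equations:* Planning through the flatness of a semi-discretization was proposed for a flexible rod in [10] and analyzed for quasilinear parabolic equations in [11].

*4) Control of discretized waves:* On uniform meshes, even the linear wave equation is not controllable uniformly in the mesh size [12], although suitably filtered data can be controlled [13]. The closest work to our main result is that of Ervedoza, Marica and Zuazua [14]. They restore uniform observability for the scalar linear wave equation by refining the mesh toward the observed end. We borrow that idea. We know of no earlier exact controllability result, uniform in the mesh size, for a discretized quasilinear string.

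The contributions are the following.

- For one UAV with a hanging point load, the plan of every fixed nonconstant rest-to-rest output diverges under every mesh refinement (Result 1).
- For the same system, a rest-to-rest output with a fixed nonzero displacement that meets a thrust bound on all uniform meshes with up to $n$ segments needs a duration of order $\log n$. An explicit output attains this order (Result 2).
- For the three classes of [1], with a point load on any free end, one explicit sequence of meshes gives exact rest-to-rest plans converging to any smooth taut maneuver with nonzero thrusts. A travel-time condition is assumed, and no extra time is used (Result 3). The condition can be dropped for one UAV with a hanging load (Result 4).

## II. Model

The UAVs are attached at their centers of mass and cut the cable into consecutive *spans*. Each span has a material coordinate $s\in[0,1]$ and a UAV at $s=1$. Its end $s=0$ is either *held*, by the ground or by a UAV, or *free*. A free end carries a point load of mass $M>0$. The classes of [1] differ in the first end of the cable:

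- in class $(a)$ it is anchored to the ground;
- in class $(b)$ it is free;
- in class $(c)$ it is held by a UAV.

In each span we choose units in which the rest length, linear density and axial stiffness equal one. Hooke's law and its inverse on the *taut* range $|v|>1$ are

$$N(v)=\Big(1-\frac1{|v|}\Big)_+v,\qquad V(f)=f+\frac f{|f|}.$$

For $|v|>1$, the matrix $DN(v)$ is symmetric, with eigenvalues $1$ and $1-1/|v|$. Given gravity $g>0$ and a viscous coefficient $\gamma\ge0$, write

$$\mathcal Ap=\ddot p+\gamma\dot p+g\mathbf e_3 .$$

**Lumped model.** A mesh is a set of nodes $0=s_0<\dots<s_n=1$. Put $h_i=s_{i+1}-s_i$, $\eta=\max h_i$, and $m_i=(h_{i-1}+h_i)/2$ for $0<i<n$. The positions $p_i\in\mathbb R^3$ obey

$$m_i\,\mathcal Ap_i=f_i-f_{i-1}\quad(i\in\mathcal I),\qquad f_i=N\Big(\frac{p_{i+1}-p_i}{h_i}\Big).\tag{1}$$

For a held end, $\mathcal I=\{1,\dots,n-1\}$. For a free end, $\mathcal I$ also contains $0$, with $m_0=M+h_0/2$ and $f_{-1}=0$. In the taut range this is the chain of [1], with rest lengths $h_i$, stiffnesses $1/h_i$ and viscous coefficients $\gamma m_i$. The end forces, which account for the two end half-segments, are

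$$F^0=f_0-\tfrac{h_0}2\mathcal Ap_0,\qquad F^1=f_{n-1}+\tfrac{h_{n-1}}2\mathcal Ap_n.\tag{2}$$

**Continuous model.** The position $r(s,t)$ obeys

$$\mathcal Ar=\partial_sN(r_s),\qquad M\mathcal Ar=N(r_s)\ \text{ at a free end}.\tag{3}$$

Here $F^0$ and $F^1$ are the values of $N(r_s)$ at $s=0$ and $s=1$.

**Quadrotors.** In both models, a UAV of mass $m_R$ at position $p_R$ needs the thrust vector

$$F_R=m_R(\ddot p_R+g\mathbf e_3)+F^1_{\rm previous\ span}-F^0_{\rm next\ span}.\tag{4}$$

The terms are taken in common units, and those of absent spans are omitted. Where $F_R\neq0$, the attitude and the torque follow from the yaw motion and from $F_R,\dot F_R,\ddot F_R$ [19].

A function of time is *rest-to-rest on $[0,T]$* if it is smooth on $\mathbb R$ and constant on each of $(-\infty,0]$ and $[T,\infty)$. Constants $C$ may change from line to line, but never depend on the mesh.

## III. Differential Flatness under Refinement

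This section concerns one UAV and one span with a free end. The load position $y=p_0$ and the yaw are flat outputs [1]. We keep the yaw constant. The *plan* of $y$ is the taut motion given by

$$p_0=y,\qquad f_i=f_{i-1}+m_i\mathcal Ap_i,\qquad p_{i+1}=p_i+h_iV(f_i).\tag{5}$$

Its peak thrust is $\Theta=\sup_t|F_R|$. We set $\Theta=\infty$ if some $f_i$ vanishes. If $y$ is rest-to-rest on $[0,T]$, so is its plan.

At rest the forces are $\bar f_i=(m_0+\dots+m_i)g\mathbf e_3$. In terms of $v_i=\dot p_i$ and $\varphi_i=f_i-\bar f_i$, with $\varphi_{-1}=0$, recursion (5) reads

$$\varphi_i=\varphi_{i-1}+m_i(\dot v_i+\gamma v_i),\qquad v_{i+1}=v_i+h_i\frac{d}{dt}V(\bar f_i+\varphi_i).\tag{6}$$

We have $Mg\le|\bar f_i|\le(M+1)g$. Hence $V$ extends holomorphically to a complex ball of fixed radius around each $\bar f_i$, where $V$, $DV$ and $(DV)^{-1}$ are uniformly bounded.

**Result 1.** *For one UAV with a hanging load, let $y$ be any nonconstant rest-to-rest output. Along any sequence of meshes with $\eta\to0$, one has $\Theta^{\eta}\to\infty$.*

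*Remark.* On uniform meshes, the thrust eventually exceeds $A^n$ for every $A$. The reason is that (5) starts the UAV and the load at the same instant, whereas a fine chain needs time to transmit a signal.

*Proof.* We may assume $\Theta<\infty$.

1) The map $N$ is 1-Lipschitz and is the gradient of the convex function $W(v)=\frac12(|v|-1)_+^2$. Set
$$W_i=W(V(f_i))-W(V(\bar f_i))-\bar f_i\cdot\big(V(f_i)-V(\bar f_i)\big).$$
The standard inequalities for a convex function with 1-Lipschitz gradient give
$$\tfrac12|\varphi_i|^2\le W_i\le\tfrac12|V(f_i)-V(\bar f_i)|^2\le C|\varphi_i|^2 .$$
The last step uses $|V(f_i)-V(\bar f_i)|\le(1+2/|\bar f_i|)|\varphi_i|$. Moreover, $h_i\dot W_i=\varphi_i\cdot(v_{i+1}-v_i)$.

2) Fix $R>1$. Put $w_i=R^{-2s_i/\eta}$, $m_n=m_R+h_{n-1}/2$ and
$$\mathcal E=\sum_{i\le n}\tfrac12w_im_i|v_i|^2+\sum_{i<n}w_ih_iW_i+\frac{w_n\Theta^2}{m_R}.$$
The thrust differs from its hover value by at most $2\Theta$, and the viscous terms dissipate energy. Thus (4) and (6) give
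$$\dot{\mathcal E}\le\sum_{i<n}(w_i-w_{i+1})\,\varphi_i\cdot v_{i+1}+2w_n\Theta|v_n| .$$
By convexity, $0\le w_i-w_{i+1}\le R^2w_{i+1}h_i/\eta$. Since $h_i\le2m_{i+1}$, the sum is at most $2R^2\mathcal E/\eta$. The last term is at most $2\mathcal E$. Therefore
$$\mathcal E(t')\le e^{1/\eta}\mathcal E(t)\qquad\text{for }t\le t'\le t+\tau_R,\quad \tau_R=\frac1{4R^2}.\tag{7}$$

3) Shift time so that $(-\infty,0]$ is the largest initial interval on which $y$ is constant. There is $t_R\in(0,\tau_R]$, independent of the mesh, with $\dot y(t_R)\ne0$. By (7),
$$\tfrac M2|\dot y(t_R)|^2\le(e/R^2)^{1/\eta}\,\Theta^2/m_R .$$
Hence $\liminf\Theta^\eta\ge R/\sqrt e$, and $R$ is arbitrary. ∎

No rest-to-rest output therefore serves all resolutions. The next result gives the cost of serving the first $n$.

**Result 2.** *For one UAV with a hanging load, fix a displacement $\Delta\ne0$ and a thrust bound $\bar\Theta>(m_R+M+1)g$. Let $T_n$ be the infimum of the $T$ for which some rest-to-rest output on $[0,T]$ has $y(T)-y(0)=\Delta$ and satisfies $\Theta\le\bar\Theta$ on every uniform mesh with at most $n$ segments. Then, for all large $n$,*
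$$C^{-1}\log n\le T_n\le C\log n .$$
*The upper bound is achieved by an explicit output. It satisfies $\Theta\le\bar\Theta$ on every mesh with at most $n$ segments, uniform or not, with torques bounded independently of $n$.*

### A. Lower Bound

*Proof.* On the uniform mesh with $k$ segments, list the variables of (6) as
$$(x_0,x_1,\dots,x_{2k})=(v_0,\varphi_0,v_1,\dots,\varphi_{k-1},v_k),$$
and put $D_k(t)=\max_j|x_j(t)|$. At a fixed time $t$, define
$$\|x\|_l=\sum_{j=0}^l\frac{|x^{(j)}(t)|}{j!},\qquad J_k(t)=\|\dot y\|_{2k}.$$
The quantity $J_k$ does not depend on the mesh. We use it to transfer smallness from the plan with $3k$ segments to the plan with $k$ segments. Steps 1–3 hold for every sufficiently large constant $C_1$, independent of $k$, $R$ and $y$.

1) *Suppose $D_{3k}(t)\le R^{-3k}$. Then, in the plan with $3k$ segments, $|x_j|\le C_1^kR^{-2k}$ on $[t,t+\tau_R]$ for all $j\le2k$.*

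Here $w_i=R^{-2i}$ and $\mathcal E(t)\le CR^{-6k}$. By (7), $|v_i|^2+|\varphi_i|^2\le Cke^{3k}R^{2i-6k}$ on that interval. Now take $i\le k$.

2) *Suppose $|x_j(t)|\le\varepsilon\le C_1^{-k}$ for all $j\le2k$ in the plan with $3k$ segments. Then $J_k(t)\le C_1^k\varepsilon$.*

For $j<6k$, (6) expresses $\dot x_j$ through $x_{j-1},x_j,x_{j+1}$. So $J_k(t)$ depends only on $x_0(t),\dots,x_{2k}(t)$. We may therefore set the other variables to zero at time $t$ and hold the UAV still. The resulting autonomous vector field is holomorphic on a polydisc of fixed radius, where it is bounded by $Ck\max_j|x_j|$. By Gronwall's inequality along rays, the solution extends to the complex time disc of radius 2 around $t$, with bound $e^{2Ck}\varepsilon$. Cauchy's estimates give $J_k(t)\le2e^{2Ck}\varepsilon$.

3) *Suppose $J_k(t)\le C_1^{-k}$. Then $D_k(t)\le C_1^kJ_k(t)$.*

The seminorm $\|\cdot\|_l$ is submultiplicative, and $\|\dot x\|_{l-1}\le l\|x\|_l$. Expanding $V$ in a power series gives
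$$\|V(\bar f_i+\varphi)-V(\bar f_i)\|_l\le C\|\varphi\|_l\qquad\text{when }\|\varphi\|_l\le1/C,$$
with $C$ independent of $l$. In the plan with $k$ segments, put $b_j=\|x_j\|_{2k-j}$. Then $b_0=J_k$ and $b_1\le Ckb_0$. For $j\ge1$ the step in (6) is $1/k$, so $b_{j+1}\le b_{j-1}+Cb_j$ as long as $b_j\le1/C$. Induction gives $b_j\le C^kJ_k$ for all $j\le2k$.

4) Take $R=C_1^3$. Steps 1–3 show that
$$D_{3k}\le R^{-3k}\text{ on }[0,t]\quad\Longrightarrow\quad D_k\le R^{-k}\text{ on }[0,t+\tau_R].$$
Let $l=\lfloor\frac12\log_3n\rfloor$. Start from $D_{3^{2l}}(0)=0$ and apply this implication $l$ times. It gives $|\dot y|\le R^{-3^l}$ on $[0,l\tau_R]$. If $T\le l\tau_R$, then $|\Delta|\le l\tau_RR^{-3^l}$, which is false for large $n$. ∎

### B. Trajectory Generation

The upper bound combines the repeated averaging used in the theory of quasi-analytic functions [16, §1.3] with Cauchy's method of majorants.

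*Proof.*

1) Let $\kappa_0$ be a smooth probability density supported in $[0,1]$. For $j\ge1$, let $\kappa_j$ be the uniform density on $[0,2S/j]$, where $S\ge1$ is chosen below. Define the output by
$$\dot y=\Delta\,(\kappa_0*\kappa_1*\dots*\kappa_{2n+4}).\tag{8}$$
It is rest-to-rest, with duration $1+2S\sum_{j\le2n+4}1/j$. To bound $y^{(j)}$, differentiate each of $\kappa_1,\dots,\kappa_{j-1}$ once and use the supremum of $\kappa_j$. This gives
$$|y^{(j)}|\le|\Delta|\,j!\,S^{-j}\qquad(1\le j\le2n+4).\tag{9}$$

2) Fix a mesh with at most $n$ segments and a time $t$. The values of $f_i,F_R,\dot F_R,\ddot F_R$ at $t$ involve only the derivatives in (9). We may thus replace $y$ by its Taylor polynomial of degree $2n+4$ at $t$. Write $x\ll\Psi$ if the Taylor coefficients of each component of $x(t+\tau)$ are bounded in modulus by those of $\Psi(\tau)$.

3) The function $\Phi(z)=2-\sqrt{1-z}$ has $j$-th Taylor coefficient at least $C^{-1}(j+1)^{-3/2}$. It satisfies $\Phi^2=4\Phi-3-z$. Hence $\tilde\Phi^2\ll4\tilde\Phi$ for every $\tilde\Phi(\tau)=\Phi(z_0+z_1\tau)$ with $0\le z_0\le\frac12$ and $z_1>0$. Expanding $V$, we obtain constants $A\ge1$ and $\varepsilon_0>0$, independent of $z_0$ and $z_1$, such that
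$$\varphi\ll\varepsilon'\tilde\Phi,\quad \varepsilon'\le\varepsilon_0\quad\Longrightarrow\quad V(\bar f_i+\varphi)-V(\bar f_i)\ll A\varepsilon'\tilde\Phi .$$

4) For $\varepsilon\le\varepsilon_0e^{-2\gamma}$ and $0\le\sigma\le2$, put
$$\Psi_\sigma(\tau)=\varepsilon e^{\gamma\sigma}\,\Phi\Big(\frac\sigma4+\frac\tau{4A}\Big).$$
Then $\partial_\sigma\Psi=\gamma\Psi+A\partial_\tau\Psi$, and each Taylor coefficient in $\tau$ is increasing and convex in $\sigma$. So
$$\Psi_\sigma+\ell\,(\gamma\Psi_\sigma+A\partial_\tau\Psi_\sigma)\ll\Psi_{\sigma+\ell}.$$
Suppose the last two variables computed in (6) are $\ll\Psi_\sigma$. After the next update, with step $\ell=h_i$ or $\ell=m_i$, the last two are $\ll\Psi_{\sigma+\ell}$.

5) By (9), the $j$-th coefficients of $v_0$ and $\varphi_0$ are at most $C(j+2)^2S^{-j-1}$. Thus both are $\ll\Psi_0$ for a large $S$ that depends on $\varepsilon$ but not on $n$. The remaining steps $h_0,m_1,h_1,\dots$ sum to at most 2. Consequently all $v_i$ and $\varphi_i$ are $\ll\Psi_2$.

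These variables and their first three derivatives are therefore $O(\varepsilon)$, uniformly in $t$ and in the mesh. For small $\varepsilon$ no $f_i$ vanishes, the thrust is within $O(\varepsilon)$ of hover, and the torque is $O(\varepsilon)$. ∎

*Remark.* Sufficiently slow Gaussians and sinusoids satisfy (9) for every $j\ge1$, so their plans stay bounded on all meshes. They are never exactly at rest on an interval, in agreement with Result 1.

## IV. Exact Plans on Graded Meshes

We return to classes $(a)$–$(c)$, with any number of UAVs. A *maneuver* is a motion of the continuous system, UAVs included, that is smooth on each span and rest-to-rest on $[0,T]$, with $|r_s|>1$ and all $F_R\ne0$ throughout. It need not be small or planar.

The transverse wave speed is $c(s,t)=\sqrt{1-1/|r_s|}$. A span satisfies the *round-trip condition* if, for some $t_0$, the solutions of
$$\frac{d\tau_\pm}{ds}=\pm\frac1{c(s,\tau_\pm)},\qquad\tau_\pm(0)=t_0,\tag{10}$$
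satisfy $\tau_-(1)>0$ and $\tau_+(1)<T$. This holds if $T>2/\min c$. Any maneuver therefore meets the condition after a period of rest is appended.

In every span we use the mesh
$$s_i=\frac1\beta\log\Big(1+\frac ia\Big),\qquad a=\frac n{\log n},\qquad\beta=\log(1+\log n).\tag{11}$$
We write $X_n=O_*(n^{-b})$ if $\|X_n\|_{C^k}=O(n^{-b+\varepsilon})$ for every $k$ and every $\varepsilon>0$, uniformly in any node index.

**Result 3.** *Take a system in class $(a)$, $(b)$ or $(c)$, with $M>0$ in class $(b)$. Take a maneuver on $[0,T]$ whose spans satisfy the round-trip condition. For all large $n$, the lumped system on the mesh (11) has an exact taut motion that is rest-to-rest on $[0,T]$ and has the same initial and final UAV positions. Moreover,*
$$p_i-r(s_i,\cdot)=O_*(n^{-2}),$$
*and all thrusts and torques differ from those of the maneuver by $O_*(n^{-2})$.*

*Remark.* The mesh does not depend on the maneuver. The lumped motion is taut, so it is the flatness-based plan of its own flat outputs. For a hanging load, an $O_*(n^{-2})$ change of the output thus turns the divergence of Result 1 into convergence.

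We work on one span. At a held end we prescribe a rest-to-rest trajectory $p_0=r(0,\cdot)+O_*(n^{-2})$. Put $K=DN(r_s)$. The speed $c$ enters the proof only through the inequality $K\ge c^2I$.

By the round-trip condition and continuity, we can fix $\theta\in(0,1)$ and times $0<t_1<t_-<t_+<t_2<T$ with the following property:

> **(G)** Every curve $dt/ds=\pm1/(\theta c)$ that starts in $\{0\}\times[t_-,t_+]$ stays in $t_1<t<t_2$ for $0\le s\le1$.

### A. Approximate Motions

We first correct the maneuver to high order, following an idea of Strang [15]. The corrections must themselves be rest-to-rest. Let $\mathcal S$ be the space of smooth maps $[0,1]\times\mathbb R\to\mathbb R^3$ that are rest-to-rest on $[0,T]$.

**Lemma 1.** *For every $P$ and all large $n$, there is $q\in\mathcal S$ such that:*

- *$q-r=O_*(n^{-2})$;*
- *$q(1,t)=r(1,t)$ for $t\notin(0,T)$, and $q(0,\cdot)=p_0$ at a held end;*
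- *the samples $q(s_i,\cdot)$ satisfy (1) up to errors $O(n^{-P})$, uniformly in $i$ and $t$.*

*Proof.*

1) *Linear problem.* Put $\mathcal Lz=z_{tt}+\gamma z_t-(Kz_s)_s$. At $s=0$, put $\ell z=z$ for a held end and $\ell z=M(z_{tt}+\gamma z_t)-Kz_s$ for a free end. We use two standard facts.

- For smooth data vanishing on $t\le0$, the problem $\mathcal Lz=F$, $\ell z=G$, $z(1,\cdot)=0$ has a unique smooth solution vanishing on $t\le0$. The same holds backward in time. This is the variational theory of [17, Ch. 3], set in $L^2$ for a held end and $L^2\times\mathbb R^3$ for a free end. Smoothness follows by differentiating in $t$ and then using the equation.
- The equation $\mathcal Lz=0$ has a unique smooth solution with prescribed smooth values of $z$ and $Kz_s$ on $s=0$, and signals obey $|dt/ds|\le1/c$. Indeed, with $s$ as evolution variable, $(z_t,Kz_s)$ solves a linear hyperbolic system with symmetrizer $\operatorname{diag}(I,K^{-1})$ [18].

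In both cases, each $C^k$ norm of the solution on a bounded set is bounded by finitely many derivatives of the data on a bounded set.

2) *Right inverse.* Let $F$ and $G$ be rest-to-rest. We solve $\mathcal Lz=F$, $\ell z=G$ in $\mathcal S$ by the gluing method of [8].

For $t\le0$ and for $t\ge T$, the static problem with $z(1)=0$ has a unique solution, by coercivity. Continue the first static solution forward to a solution $z^+$, and the second backward to a solution $z^-$. Set $\tilde z=z^--z^+$. Take a smooth $\chi(t)$ equal to 0 for $t\le t_-$ and to 1 for $t\ge t_+$.

Solve $\mathcal L\omega=0$ from $s=0$, with $\omega=\chi\tilde z$ there. As second datum, take $K\omega_s=\chi K\tilde z_s$ at a held end and $K\omega_s=M(\omega_{tt}+\gamma\omega_t)$ at a free end. Then $\ell\omega=0$. The data vanish for $t\le t_-$ and equal those of $\tilde z$ for $t\ge t_+$. By (G), $\omega=0$ for $t\le0$ and $\omega=\tilde z$ for $t\ge T$.

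Thus $\mathcal R(F,G)=z^++\omega$ is a solution in $\mathcal S$, and it vanishes at $s=1$ for $t\notin(0,T)$. The linear map $\mathcal R$ does not depend on $n$ and preserves $O_*$ bounds.

3) *Expansion of the lumped model.* For $q$ close to $r$ and any integer $L\ge2$, Taylor's formula gives
$$N\Big(\frac{q(s+x,t)-q(s,t)}x\Big)=\sum_{j=0}^Lx^jG_j[q]+O(|x|^{L+1}).\tag{12}$$
Each $G_j$ is a fixed smooth function of finitely many $s$-derivatives of $q$. In particular, $G_0=N(q_s)$ and $G_1=\frac12\partial_sG_0$.

The mesh satisfies $s_{i\pm1}=s_i+H_\pm(s_i)$, where $H_\pm(s)=\beta^{-1}\log(1\pm e^{-\beta s}/a)$. For the samples of $q$, we therefore have at interior nodes
$$\frac{f_i-f_{i-1}}{m_i}=\partial_sN(q_s)+B[q]+O(\eta^L),\qquad B[q]=\sum_{j=2}^L2\,\frac{H_+^j-H_-^j}{H_+-H_-}\,G_j[q].$$
Since $H_\pm=O_*(n^{-1})$ and $H_++H_-=O_*(n^{-2})$, all coefficients of $B$ are $O_*(n^{-2})$.

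Define the residual $\rho[q]=\mathcal Aq-\partial_sN(q_s)-B[q]$. At a held end put $\rho_0[q]=q(0,\cdot)-p_0$. At a free end put, at $s=0$,
$$\rho_0[q]=M\mathcal Aq-N(q_s)+\tfrac{h_0}2B[q]-\sum_{j=2}^Lh_0^jG_j[q].$$
In the free case, $m_0\mathcal Aq-f_0=\rho_0+\frac{h_0}2\rho+O(\eta^{L+1})$.

4) *Iteration.* By (3), $(\rho,\rho_0)[r]=O_*(n^{-2})$. If $q-r=O_*(n^{-2})$ and $z=O_*(n^{-2l})$ with $l\ge1$, then
$$(\rho,\rho_0)[q+z]=(\rho,\rho_0)[q]+(\mathcal Lz,\ell z)+O_*(n^{-2l-2}).$$
Start from $q=r$ and repeatedly replace $q$ by $q-\mathcal R\big((\rho,\rho_0)[q]\big)$. After $l$ steps the residuals are $O_*(n^{-2l-2})$. At a held end, $\rho_0=0$ from the first step on. Taking $L>P$ and $2l\ge P$ proves the lemma. ∎

### B. Uniform Observability

Let $K_i(t)=DN\big((q(s_{i+1},t)-q(s_i,t))/h_i\big)$. Since $q\to r$ in $C^2$, for large $n$ we have
$$K_i=K(s_i,t)+o(1),\qquad|\dot K_i|\le C,\qquad|K_i-K_{i-1}|\le Cm_i,\tag{13}$$
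with $C$ independent of $P$. The adjoint of the linearized chain is
$$m_i(\ddot\zeta_i-\gamma\dot\zeta_i)=\sigma_i-\sigma_{i-1}\quad(i\in\mathcal I),\qquad\sigma_i=K_id_i,\quad d_i=\frac{\zeta_{i+1}-\zeta_i}{h_i}.\tag{14}$$
Here $\zeta_n=0$ and $d_{-1}=\sigma_{-1}=0$, and $\zeta_0=0$ at a held end. In this subsection, write $v_i=\dot\zeta_i$, $\pi_i=d_i\cdot\sigma_i$ and
$$E=\sum_{i\in\mathcal I}m_i|v_i|^2+\sum_{i<n}h_i\pi_i .$$

**Lemma 2.** *For all large $n$, every solution of (14) satisfies $E(T)\le C\int_{t_1}^{t_2}|\sigma_{n-1}|^2dt$.*

*Proof.*

1) *Energy.* We have $\dot E=2\gamma\sum m_i|v_i|^2+\sum h_id_i\cdot\dot K_id_i$, so $|\dot E|\le CE$. All values of $E$ on $[0,T]$ are thus comparable.

2) *Weight.* Let $\alpha_\pm(s,t)$ be the time at which the curve $dt/ds=\pm1/(\theta c)$ through $(s,t)$ meets $s=0$. Put $\psi_+=t_+-\alpha_+$ and $\psi_-=\alpha_--t_-$. These functions are smooth and satisfy $\theta c\,\partial_s\psi_\pm=|\partial_t\psi_\pm|>0$. For $\lambda>0$, define
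$$w=\big(e^{-\lambda\psi_+}+e^{-\lambda\psi_-}\big)^{-1}.$$
The vector $\nabla w/(\lambda w)$ is a convex combination of $\nabla\psi_+$ and $\nabla\psi_-$. Hence there is $\kappa>0$, independent of $\lambda$, with
$$w_s-|w_t|/c\ge\kappa\lambda w\qquad\text{on }[0,1]\times[0,T].\tag{15}$$
Both $\psi_\pm$ are nonnegative for $t\in[t_-,t_+]$, so $w\ge\frac12$ there. By (G), $\psi_-<0$ at $t=t_1$ and $\psi_+<0$ at $t=t_2$. So $w\to0$ uniformly at these two times as $\lambda\to\infty$.

In steps 3–5, the constants $C$ and $C_0$ do not depend on $\lambda$. The symbols $O$ and $o$ refer to $n\to\infty$ with $\lambda$ fixed.

3) *Mesh.* Extend (11) to $i=-1$ and $i=n+1$. From $h_i=\beta^{-1}\log(1+1/(a+i))$ we get
$$h_{i\pm1}=h_i\big(1\mp\beta h_i+O(\beta^2h_i^2)\big),\qquad\beta\to\infty,\qquad\beta^2\eta\to0 .$$
Set $w_i=w(s_i,t)$, $\mu_i=\frac12(h_{i-1}+h_i)w_i$ and $\bar w_i=(\mu_i+\mu_{i+1})/(2h_i)$. Then $\bar w_i=\frac12(w_i+w_{i+1})+O(\beta^2h_i^2)$. With $w$ and $w_s$ evaluated at $(s_i,t)$, it follows that
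$$\bar w_i-\bar w_{i-1}=h_i\big(w_s+o(1)\big),\qquad\mu_{i+1}-\mu_i=h_i^2\big(w_s-\beta w+o(1)\big)<0\tag{16}$$
for large $n$. The last inequality is the purpose of the grading.

4) *Multiplier.* Define
$$Q=\sum_{i=0}^{n-1}\mu_i\,v_i\cdot(d_i+d_{i-1}).$$
Then $|Q|\le CE\max_sw$. We differentiate the three factors in turn.

Differentiating the $d_i$ and using $v_n=0$ gives
$$\sum_{i<n}(\mu_iv_i+\mu_{i+1}v_{i+1})\cdot\frac{v_{i+1}-v_i}{h_i}
=\sum_{i<n}\bar w_i\big(|v_{i+1}|^2-|v_i|^2\big)+\sum_{i<n}\frac{\mu_{i+1}-\mu_i}{2h_i}|v_{i+1}-v_i|^2 .$$
By (16), this is at most $-\bar w_0|v_0|^2-\sum_{i=1}^{n-1}h_i(w_s+o(1))|v_i|^2$.

When differentiating $v_i$ for $i\ge1$, we use (14) and the identity
$$(\sigma_i-\sigma_{i-1})\cdot(d_i+d_{i-1})=\pi_i-\pi_{i-1}+d_{i-1}\cdot(K_i-K_{i-1})d_i .$$
By summation by parts and (13), these terms contribute at most
$$w_n\pi_{n-1}-w_0\pi_0-\sum_{i<n}(w_{i+1}-w_i)\pi_i+C_0\sum_{i<n}w_ih_i(|v_i|^2+\pi_i).$$
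The term $\mu_0\dot v_0\cdot d_0$ is zero at a held end. At a free end it is $o(1)(|v_0|^2+\pi_0)$, because $m_0\ge M$ and $\mu_0\to0$.

When differentiating $\mu_i$, we use $|v_i\cdot d_j|\le\big(\frac1{2c}+o(1)\big)(|v_i|^2+\pi_j)$ for the segments $j$ adjacent to node $i$. These terms contribute at most
$$\sum_{i<n}\big(|w_t|/c+o(1)\big)h_i(|v_i|^2+\pi_i).$$

Adding the three contributions gives
$$\dot Q\le w_n\pi_{n-1}-(w_0-o(1))(|v_0|^2+\pi_0)-\sum_{i<n}\Big(w_s-\frac{|w_t|}c-C_0w-o(1)\Big)h_i(|v_i|^2+\pi_i).$$

5) *Absorption.* Let $\kappa\lambda\ge C_0+1$. For large $n$, (15) gives $\dot Q\le w_n\pi_{n-1}-C^{-1}E\min_sw$. Integrate over $[t_1,t_2]$ and use steps 1 and 2:
$$\Big(\frac{t_+-t_-}C-C\max_sw(s,t_1)-C\max_sw(s,t_2)\Big)E(T)\le\int_{t_1}^{t_2}w_n\pi_{n-1}\,dt .$$
Fix $\lambda$ so large that the bracket is positive. Since $\pi_{n-1}\le C|\sigma_{n-1}|^2$, the lemma follows. ∎

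### C. Exact Correction

*Proof of Result 3.* The exponents $C$ and $C_k$ below do not depend on $P$. All estimates hold for $n$ large, depending on $P$.

1) *Error dynamics.* Let $X$ collect the deviations of $(p_i,\dot p_i)_{i\in\mathcal I}$ from the samples of $(q,q_t)$. Use $u=p_n-q(1,\cdot)$ as the control. While $|X|+|u|\le n^{-2}$, the chain is taut, and Lemma 1 gives
$$\dot X=\mathsf A(t)X+\mathsf B(t)u+\mathsf R,\qquad|\mathsf R|\le n^C\big(n^{-P}+|X|^2+|u|^2\big).\tag{17}$$
The matrices $\mathsf A$ and $\mathsf B$ are bounded by $n^C$. So is the transition matrix $\Pi(t,t')$ of $\mathsf A$ on $[0,T]$, by the energy estimate in step 1 of Lemma 2 with $\gamma$ replaced by $-\gamma$.

2) *Exact equilibria.* For displacements $z_i$ with $z_n=0$, the Cauchy–Schwarz inequality gives
$$\sum_{i<n}h_i^{-1}(z_{i+1}-z_i)\cdot K_i(z_{i+1}-z_i)\ge C^{-1}\max_i|z_i|^2 .$$
The inverse of the static stiffness matrix is thus bounded by $n^C$. For large $P$, the contraction principle gives exact equilibria $X^-$ for $t\le0$ and $X^+$ for $t\ge T$. They have $u=0$ and $|X^\pm|\le n^{C-P}$.

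3) *Gramian.* Take a smooth $\chi\ge0$, supported in $(0,T)$ and equal to 1 on $[t_1,t_2]$. Put
$$\mathsf G=\int_0^T\chi\,\Pi(T,t)\mathsf B\mathsf B^\top\Pi(T,t)^\top dt .$$
For any $\xi$, the vector $\Pi(T,t)^\top\xi$ has the form $\big(m_i(\gamma\zeta_i-\dot\zeta_i),\,m_i\zeta_i\big)_{i\in\mathcal I}$, where $\zeta$ solves (14). Its image under $\mathsf B^\top$ is $-\sigma_{n-1}$, and $|\xi|^2\le n^CE(T)$. Lemma 2 therefore gives $\mathsf G\ge n^{-C}I$.

4) *Fixed point.* For $|\xi|\le\varrho:=n^{-2P/3}$, apply the control
$$u=\chi\,\mathsf B^\top\Pi(T,\cdot)^\top\mathsf G^{-1}\xi$$
starting from $X(0)=X^-$. For large $P$, Duhamel's formula and a continuity argument show that the solution of (17) exists on $[0,T]$, with $|X|+|u|\le n^C\varrho$. They also give $X(T)=\xi+\delta(\xi)$, where $\delta$ is continuous and
$$|\delta(\xi)|+|X^+|\le n^C(n^{-P}+\varrho^2)\le\varrho .$$
By Brouwer's theorem, some $\xi$ satisfies $\xi=X^+-\delta(\xi)$. Then $X(T)=X^+$, so the motion is exactly rest-to-rest.

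5) *Convergence on one span.* Differentiating the formula for $u$ and the equations of motion gives $\|X\|_{C^k}+\|u\|_{C^k}\le n^{C_k}\varrho$. Given $k$, choose $P$ so that the $C^{k+2}$ norms are at most $n^{-4}$.

For the samples of $q$, apply (12) at both ends. The first-order terms in (2) are multiples of $\mathcal Aq-\partial_sN(q_s)$, which is $O_*(n^{-2})$. The end forces thus differ from those of $r$ by $O_*(n^{-2})$. The correction $(X,u)$ changes them by $O(n^{-4}/\min h_i)=o(n^{-2})$ in $C^k$.

Hence, for each $k$ and all $n$ beyond some $n_k$, there is an exact motion whose node and end-force errors are at most $n^{-2+1/k}$ in $C^k$. Take the $n_k$ strictly increasing, and use the $k$-th construction for $n_k\le n<n_{k+1}$. The errors of the resulting sequence are $O_*(n^{-2})$.

6) *Whole system.* Treat the spans in order. If the first end is held, prescribe $p_0=r(0,\cdot)$. The trajectory $p_n$ obtained for one span is an admissible $p_0$ for the next, and it equals $r(1,\cdot)$ outside $(0,T)$.

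By (4), the thrust vectors differ from those of the maneuver by $O_*(n^{-2})$. In particular, they are nonzero. Compose each attitude of the maneuver with the smallest rotation that takes the old thrust direction to the new one. The new attitudes are rest-to-rest, and they and their torques have errors $O_*(n^{-2})$. ∎

**Result 4.** *For one UAV with a hanging load $M>0$, the conclusion of Result 3 holds for every maneuver, without assuming the round-trip condition. The initial and final load positions are also reproduced exactly.*

*Proof.*

1) At rest, $r_s=(1+(M+s)g)\mathbf e_3$ and $\bar f_i=(M+s_i+h_i/2)g\mathbf e_3$. The midpoint rule is exact for affine functions, so the samples of a continuous equilibrium form a lumped equilibrium. Equal UAV positions at rest thus give equal load positions.

2) Since $N(r_s)=c^2r_s$, the horizontal part $x$ of $r$ solves
$$x_{tt}+\gamma x_t=(c^2x_s)_s,\qquad M(x_{tt}+\gamma x_t)=c^2x_s\ \text{ at }s=0 .$$
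Moreover, $x_s=x_t=0$ for $t\notin(0,T)$.

Let the curve $dt/ds=-1/c$ through $(1,0)$ meet $s=0$ at time $t_a$. Consider the energy $M|x_t(0,t)|^2+\int(|x_t|^2+c^2|x_s|^2)\,ds$, with the integral taken between $s=0$ and this curve. No energy enters through the curve, so Gronwall's inequality gives $x_t(0,t)=0$ for $t\le t_a$. In the same way, $x_t(0,t)=0$ for $t\ge t_b$, where $t_b$ is the time at which the curve $dt/ds=1/c$ through $(1,T)$ meets $s=0$.

If $x_t(0,t_0)\neq0$ for some $t_0$, then $t_a<t_0<t_b$. This is the round-trip condition, and Result 3 applies.

3) Otherwise $x$ is constant on $s=0$, and $x_s=0$ there. Uniqueness in the $s$-direction shows that the whole maneuver is vertical. Vertical motions are invariant in both models, and on them $K=1$. The proof of Result 3 then applies in one dimension, with $c$ replaced by 1.

If the load moves, step 2 applied to the deviations from the two equilibria gives the round-trip condition with speed 1. If it never moves, uniqueness in the $s$-direction shows that the cable is at rest, and step 1 suffices. ∎

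## V. Discussion

The results separate two uses of a lumped model. In the first, the output is chosen before the resolution. For a hanging load, Results 1 and 2 show that an exact start and stop then cost a duration of order $\log n$. The output (8) achieves this order using only a smooth pulse and moving averages, and recursion (5) needs no change.

In the second use, the output is adapted to the mesh. Results 3 and 4 show that no slowdown is then necessary. The UAV moves first, as it does with the continuous cable. The adapted output includes the very small motion that the chain transmits ahead of the wave.

The analysis has several limits.

- Results 1 and 2 are proved only for one UAV with a hanging load.
- The lower bound of Result 2 concerns an output that is feasible at many resolutions. It does not concern an output tuned to a single mesh.
- Result 3 is asymptotic and gives no numerical threshold for $n$. No simulations or experiments are reported.
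- A bare free end, where the tension vanishes, is not covered.
- We do not prove that grading is necessary for Result 3. It is used to obtain the sign in (16), and the linear analogue of Lemma 2 fails on uniform meshes [12].

## VI. Conclusions

For a UAV carrying a load on an elastic cable, refining the model makes the flatness-based plan of every fixed nonconstant rest-to-rest output diverge. A duration of order $\log n$ is necessary and sufficient to keep one output feasible at all resolutions up to $n$. With graded segments and adapted outputs, every smooth taut maneuver with nonzero thrusts that satisfies the round-trip condition is a limit of exact lumped plans of the same duration, for any number of UAVs. Whether uniform meshes have the same property remains open.

## References

[1] C. Gabellieri, L. Teeuwen, Y. Shen, A. Franchi, "Manipulation of elasto-flexible cables with single or multiple UAVs," arXiv:2503.04304, 2025.

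[2] C. Gabellieri, A. Franchi, "Differential flatness and manipulation of elasto-flexible cables carried by aerial robots in a possibly viscous environment," *Proc. ICUAS*, 2023.

[3] P. Kotaru, K. Sreenath, "Multiple quadrotors carrying a flexible hose: dynamics, differential flatness and control," arXiv:1911.12650.

[4] Y. Shen, A. Franchi, C. Gabellieri, "Aerial robots carrying flexible cables: dynamic shape optimal control via spectral method model," arXiv:2403.17565.

[5] A. Rapuano, Y. Shen, F. Califano, C. Gabellieri, A. Franchi, "Nonlinear predictive control of the continuum and hybrid dynamics of a suspended deformable cable for aerial pick and place," arXiv:2602.17199.

[6] R. M. Murray, "Trajectory generation for a towed cable system using differential flatness," *IFAC World Congress*, 1996.

[7] N. Petit, P. Rouchon, "Flatness of heavy chain systems," *SIAM J. Control Optim.*, vol. 40, 2001.

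[8] T. Li, B. Rao, "Exact boundary controllability for quasi-linear hyperbolic systems," *SIAM J. Control Optim.*, vol. 41, 2003.

[9] E. J. P. G. Schmidt, "On a non-linear wave equation and the control of an elastic string from one equilibrium location to another," *J. Math. Anal. Appl.*, vol. 272, 2002.

[10] F. Ollivier, A. Sedoglavic, "A generalization of flatness to nonlinear systems of partial differential equations. Application to the command of a flexible rod," *Proc. IFAC NOLCOS*, 2001.

[11] T. Utz, T. Meurer, A. Kugi, "Trajectory planning for quasilinear parabolic distributed parameter systems based on finite-difference semi-discretisations," *Int. J. Control*, vol. 83, 2010.

[12] J. A. Infante, E. Zuazua, "Boundary observability for the space semi-discretizations of the 1-D wave equation," *M2AN*, vol. 33, 1999.

[13] S. Micu, "Uniform boundary controllability of a semi-discrete 1-D wave equation," *Numer. Math.*, vol. 91, 2002.

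[14] S. Ervedoza, A. Marica, E. Zuazua, "Numerical meshes ensuring uniform observability of one-dimensional waves: construction and analysis," *IMA J. Numer. Anal.*, vol. 36, pp. 503–542, 2016.

[15] G. Strang, "Accurate partial difference methods II. Non-linear problems," *Numer. Math.*, vol. 6, 1964.

[16] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[17] J.-L. Lions, E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications I*, Springer, 1972.

[18] S. Benzoni-Gavage, D. Serre, *Multi-dimensional Hyperbolic Partial Differential Equations*, Oxford University Press, 2007.

[19] D. Mellinger, V. Kumar, "Minimum snap trajectory generation and control for quadrotors," *Proc. ICRA*, 2011.
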